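# How Large Can a Locally Linear Neighborhood Be? Sharp Bounds for Spherical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Local feature importance methods need a neighborhood in which a simple model fits better than it does globally. ℓ-MCR (Tohidian et al., 2026) grows a ball until linear models fail, and its authors ask for better neighborhoods in high dimension. We bound what other choices can gain, for squared loss and features uniform on the sphere in $\mathbb R^d$. Take any square-integrable outcome, any set of probability $\alpha$, and any linear space of models of dimension $o(d^2)$. Averaged over a random rotation of the data, the local loss is at least $\alpha^{4/d}-o(1)$ times the global linear loss. Balls and linear models attain this bound on quadratic outcomes.

For a random quadratic outcome, we also let the user choose among $N$ prespecified neighborhoods and model spaces with full knowledge of the outcome. The optimal expected loss is then $\alpha^{4/d}N^{-4/d^2}$, up to $1+o(1)$ in the factor and the exponent. For this outcome, the ℓ-MCR ball at a fixed threshold $\varepsilon<1$ typically has probability $\varepsilon^{d/4+o(d)}$, and no list of $e^{o(d^2)}$ alternatives improves the exponent.

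## 1 INTRODUCTION

Feature importance is often used to study the process that generated a dataset. When that process is heterogeneous, a linear model may describe a subpopulation well even though it describes the whole population poorly. Tohidian et al. (2026) build ℓ-MCR on this idea. They enlarge a ball around a point for as long as some linear model has loss at most $\varepsilon$. They then report the Model Class Reliance (Fisher et al., 2019) of all such models on the final ball.

Their consistency theorem draws samples from inside the balls. With an ordinary dataset, these samples exist only if the balls have enough probability. The authors note that distance-based neighborhoods become sparse in high dimension, and they leave the design of better neighborhoods to future work.

For a smooth outcome, Taylor expansion suggests a loss of order $r^4$ on a ball of probability roughly $r^d$. This is only an upper bound, and it leaves several possible improvements. Some outcomes might be much easier than it predicts. Boxes, tree leaves or disconnected sets might be better than balls. Richer local models might help, and so might tuning the neighborhood to the labels.

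We bound all of these gains. Our results, for squared loss and features uniform on the sphere, are as follows.

- **Every outcome and every shape.** On average over the orientation of the data, a set of probability $\alpha$ retains a fraction $\alpha^{4/d}-o(1)$ of the global linear loss. This holds for any linear space of $o(d^2)$ dimensions, and it is sharp (Theorem 1).
- **Selection using the labels.** For random polynomial outcomes, we find the asymptotic trade-off between loss, probability and the number of candidates searched (Theorems 2 and 3). The lower bound also covers features with a bounded density on the unit ball.
- **Consequences for ℓ-MCR.** Under a fourth-moment condition, any fixed relative improvement on the global loss forces the ball at a typical center to have probability below every subexponential level. For random quadratics we find the exact exponent (Corollaries 4 and 5).

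## 2 RELATED WORKS

**Size of Local Explanations.** The closest result is due to Bhattacharjee and von Luxburg (2024). They construct one classifier on three concentric spheres. At points of the outer sphere, a linear explanation on a ball has either 0–1 loss at least $1/6$ or probability at most $3^{1-d}$. Our bounds concern squared loss, so they do not formally contain theirs. They cover every outcome and every shape, however, and they have the optimal exponent. Bettinger et al. (2026) study how the shape of a localizing set affects the rates of local regression.

**Dimension Lower Bounds.** A linear space of dimension $o(d^k)$ cannot capture the degree-$k$ part of a randomly oriented function. See Ghorbani et al. (2021) for random features and Hsu (2025) for the general dimension argument. This is the case $\alpha=1$ of Theorem 1. Transferring such a bound by the density ratio $1/\alpha$ gives nothing when $\alpha$ is exponentially small, which is the relevant range here. Boix-Adserà and Rigollet (2025) bound the error of approximating linear maps on sets of large volume, with unoptimized constants. For constant local models, the factor $\alpha^{2/d}$ corresponds to the sphere bound of quantization theory (Zador, 1982). Our factor in $N$ is the usual rate–distortion factor (Shannon, 1959).

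**Random Tensors.** We need a small-ball estimate for a vector of monomials. Related estimates appear in Bhaskara et al. (2019), Glazer and Mikulincer (2022), and Hu and Paouris (2024), who also use symmetrization. They lose constant or polynomial factors in scale, which would change our exponents. We therefore prove the estimate we need directly. Its use of Prékopa's theorem parallels convexity arguments in Kähler geometry (Berndtsson, 2015). To pass from polynomials to arbitrary outcomes, we use the Schur product argument of Bapat and Sunder (1985).

## 3 BACKGROUND

Let $Z=(X,Y)$, where $X\in\mathbb R^d$ has law $\mu$ and $\mathbb EY^2<\infty$. Let $\sigma$ be the uniform law on $S^{d-1}$. Write $\mathcal P_{<k}$ for the polynomials of degree less than $k$, so that $\mathcal G=\mathcal P_{<2}$ is the class of linear models.

### 3.1 Local Rashomon Sets

A *candidate* is a pair $(A,\mathcal F)$, where $A$ is a measurable set with $\mu(A)>0$ and $\mathcal F\subset L^2(\mu)$ is a finite-dimensional linear space. Its *mass* is $\mu(A)$ and its *dimension* is $\dim\mathcal F$. Its loss is

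$$\mathcal L(A,\mathcal F,Z)=\min_{f\in\mathcal F}\mathbb E\big[(Y-f(X))^2\mid X\in A\big].$$

The local Rashomon set consists of the models in $\mathcal F$ with loss at most $\varepsilon$ on $A$. Model Class Reliance is defined only when this set is nonempty, that is, when $\mathcal L\le\varepsilon$.

Let $B_r(c)$ be the closed Euclidean ball. ℓ-MCR is evaluated at the *maximum explainable radius*

$$r_c^*=\sup\{r>0:\ \mathcal L(B_s(c),\mathcal G,Z)\le\varepsilon\text{ for all }0<s\le r\},$$

where $\sup\varnothing=0$.

### 3.2 Random Polynomial Outcomes

Throughout, $k\ge1$ is fixed and $d\ge k(k+3)$. Linear models correspond to $k=2$. Put

$$D=\binom dk,\qquad 1\le m<D,\qquad \delta=\frac mD .$$

The integer $m$ will bound the dimension of a candidate. Define $\phi:\mathbb R^d\to\mathbb R^D$ by $\phi_I(x)=\sqrt{k!}\prod_{i\in I}x_i$ for $|I|=k$. Then $|\phi(x)|\le|x|^k$.

For $\xi\in\mathbb R^D$, let

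$$g_\xi=\sqrt D\,\langle\xi,\phi\rangle,\qquad Z_\xi=(X,g_\xi(X)).$$

A random $\xi$ is always uniform on $S^{D-1}$. The function $g_\xi$ is a harmonic form of degree $k$. Hence, for $\mu=\sigma$ and $|\xi|=1$, its global loss is

$$\mathcal L(S^{d-1},\mathcal P_{<k},Z_\xi)=\mathbb E g_\xi(X)^2=\prod_{i=0}^{k-1}\frac{d-i}{d+2i}=1-O_k(1/d).\tag{1}$$

## 4 LIMITS OF LOCAL LINEAR MODELS

Section 4.1 treats arbitrary outcomes. Section 4.2 allows the candidate to depend on the labels. Section 4.3 applies these results to ℓ-MCR. All proofs are in Section 7.

### 4.1 Every Outcome and Every Shape

Let $U$ be a Haar-distributed orthogonal matrix, and put $Z^U=(UX,Y)$. Averaging over $U$ models a neighborhood designed without knowing how the outcome is oriented. For balls and polynomial models, it is the same as fixing the data and drawing the center from $\sigma$.

**Theorem 1.** *Let $\mu=\sigma$. For every outcome $Y$ and every candidate of mass $\alpha$ and dimension at most $m$,*

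$$\mathbb E_U\,\mathcal L(A,\mathcal F,Z^U)\ \ge\ \big(\alpha^{2k/d}-\eta\big)\,\mathcal L(S^{d-1},\mathcal P_{<k},Z),$$

*where $\eta=O_k\big(\delta\log(e/\delta)+d^{-1/2}\log d\big)$ depends only on $k$, $d$ and $m$.*

The error $\eta$ tends to zero when $m=o(d^k)$. For $k=2$, this includes additive models with $o(d)$ basis functions per feature. By (1) and Theorem 3(a) below, balls with $\mathcal F=\mathcal P_{<k}$ attain the bound up to $o(1)$ on some outcome $g_\xi$. Thus quadratics are asymptotically the easiest outcomes to improve by local linear fitting.

### 4.2 Choosing the Neighborhood with the Labels

Some limit on the use of labels is necessary. Suppose $\mu=\sigma$ and $\varepsilon\le1$. Since $|g_\xi|\le2$ with probability at least $3/4$, some set $\{|g_\xi-a|\le\sqrt\varepsilon\}$ has mass at least $\sqrt\varepsilon/4$. A constant model performs well on that set, but only because the set encodes the outcome.

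We therefore allow an arbitrary choice from a finite list fixed in advance. A family described by $b$ bits is a list of length at most $2^b$.

**Assumption 1.** *Either $\mu=\sigma$ and $\rho=1$, or $\mu$ is at most $\rho^{-d}$ times the uniform law on the unit ball.*

Define

$$C_0=(1+2k/d)\,d^{3k(k-1)/d},\qquad C=(1+\delta)\,\delta^{-2\delta}\,C_0 .$$

Both constants tend to $1$ as $d\to\infty$ with $m=o(d^k)$.

**Theorem 2.** *Under Assumption 1, every candidate of mass $\alpha$ and dimension at most $m$ satisfies, for all $\varepsilon>0$,*

$$\mathbb P_\xi\big(\mathcal L(A,\mathcal F,Z_\xi)\le\varepsilon\big)\le\left(\frac{C\,\varepsilon^{1-\delta}}{\rho^{2k}\alpha^{2k/d}}\right)^{D/2}.$$

The power $D/2$ allows a union bound over very long lists. On the sphere, the resulting bound is asymptotically tight.

**Theorem 3.** *Let $\mu=\sigma$ and $0<\alpha\le1$.*

*(a) Every ball $B$ of mass $\alpha$ centered on the sphere satisfies*

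$$\mathbb E_\xi\,\mathcal L(B,\mathcal P_{<k},Z_\xi)\le(2d\alpha)^{2k/d}.$$

*(b) Suppose $m>\dim\mathcal P_{<k}$. Let $V$ be the infimum of $\mathbb E_\xi\min_{j\le N}\mathcal L(A_j,\mathcal F_j,Z_\xi)$ over all lists of $N$ candidates of mass at least $\alpha$ and dimension at most $m$. Then*

$$\left(\frac{D}{(D+2)C}\,\alpha^{2k/d}N^{-2/D}\right)^{1/(1-\delta)}\le V\le(2d)^{2k/d}D^{2/D}\,\alpha^{2k/d}N^{-2/D}.$$

### 4.3 The Maximum Explainable Radius

The first consequence holds for a fixed data distribution, with no random rotation.

**Corollary 4.** *Let $\mu=\sigma$, $d\ge10$ and $c\sim\sigma$. Let $f^*$ be the best global linear model, with loss $L>0$. For $0<\alpha<1$, put*

$$\omega=\frac{\log(1/\alpha)}d+\frac{\log d}{\sqrt d}.$$

*The following bounds hold with absolute constants.*

*(a) Let $B(c)$ be the ball of mass $\alpha$ around $c$, and let $f_c$ be its best linear model. Then*

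$$\mathbb E_c\,\mathbb E\big[(f_c(X)-f^*(X))^2\mid X\in B(c)\big]=O(\omega L).$$

*(b) If $\mathbb E(Y-f^*(X))^4\le\beta L^2$ and $\varepsilon\le(1-\gamma)L$ with $0<\gamma<1$, then*

$$\mathbb P_c\big(\sigma(B_{r_c^*}(c))>\alpha\big)=O(\beta\omega/\gamma^2).$$

Fix $\beta$ and $\gamma$, and consider $n=e^{o(d)}$ independent observations. Taking $\alpha=1/(nd)$ shows that, with probability tending to one, the ℓ-MCR ball at a new point contains none of them.

For random quadratics, the sample size has a sharp exponential threshold.

**Corollary 5.** *Let $\mu=\sigma$, $k=2$ and $Z=Z_\xi$. Fix $\varepsilon\in(0,1)$ and $\gamma>0$, and put $\alpha_\pm=\varepsilon^{d/4}e^{\pm\gamma d}$. Draw $n$ independent observations. Each statement below holds with probability tending to one as $d\to\infty$.*

*(a) Fix a list of at most $e^{\gamma d^2/2}$ candidates, each of dimension at most $m=o(d^2)$. Every candidate on it with a nonempty Rashomon set has mass less than $\alpha_+$. If $n\le\varepsilon^{-d/4}e^{-2\gamma d}$, each such candidate contains fewer than $d$ observations.*

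*(b) Fix $c\in S^{d-1}$. Then $\alpha_-\le\sigma(B_{r_c^*}(c))\le\alpha_+$. If $n\ge\varepsilon^{-d/4}e^{2\gamma d}$, this ball contains at least $e^{\gamma d}/2$ observations.*

Part (a) covers weighted $\ell_p$ balls, boxes, tree leaves and low-rank learned metrics, provided that their parameters take $o(d^2)$ bits in total. None of them improves the exponent achieved by the Euclidean ball.

## 5 ILLUSTRATIVE EXAMPLES

**One Hundred Features.** Take $\mu=\sigma$, $d=100$, a random quadratic outcome and linear models. The global loss is $99/102$. We have $D=4950$, $m=101$ and $C<1.641$.

For $\varepsilon=0.1$ and $\alpha\ge10^{-18}$, the ratio in Theorem 2 is below $0.904$. Any given set of this mass therefore has a nonempty Rashomon set with probability below $10^{-108}$. A search through $10^{100}$ such sets succeeds with probability below $10^{-8}$.

**Features on a Cube.** Tohidian et al. (2026) use independent uniform features in their synthetic experiment. The uniform law on $[-d^{-1/2},d^{-1/2}]^d$ satisfies Assumption 1 with $\rho^2=2/(\pi e)$. For $k=2$, its global linear loss is $(d-1)/(9d)$.

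Since $9\rho^4>0.49$, Theorem 2 forces exponentially small neighborhoods whenever $\varepsilon$ is at most $0.49$ times the global loss. We do not claim that this constant is sharp.

## 6 LIMITATIONS AND CONCLUSION

For spherical features and random quadratic outcomes, the sparsity of ℓ-MCR neighborhoods cannot be repaired by changing their shape, unless the shape takes order $d^2$ bits to describe. That is also the order of the number of coefficients in the outcome.

Our results concern squared loss and linear spaces of models. They do not cover hinge loss. The sharp statements assume spherical features, and data of low intrinsic dimension can behave much better. Theorem 1 is an average with an additive error, so it does not exclude gains from known structure such as axis alignment. Selection from long lists is analyzed only for random polynomial outcomes.

Finally, the sample bounds apply to methods that fit models inside the neighborhood. A method that learns a global nonlinear model first is not subject to them.

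## 7 PROOF OF THEOREMS

We first show that the monomials of degree $k$ remain spread out on every set of a given mass. Theorem 1 follows by comparing all higher-degree harmonics with these monomials. Theorems 2 and 3 use the estimate directly.

We write $\nu=\mu(\cdot\mid A)$, so that $\nu\le\mu/\alpha$. We will use the following fact twice. For a nonnegative random variable $W$ and $p>0$, integrating the tail gives

$$\mathbb P(W\le t)\le(t/t_0)^p\ \text{ for all }t>0\quad\Longrightarrow\quad\mathbb EW\ge\frac p{p+1}\,t_0.\tag{2}$$

### 7.1 Auxiliary Lemmas

**Lemma 6.** *In any dimension $d\ge2$, let $B=\{x\in S^{d-1}:\langle x,c\rangle\ge\cos\theta\}$, where $|c|=1$ and $0<\theta\le\pi/2$. Put $b=(1-\langle x,c\rangle^2)^{1/2}$. Then:*

1. *$\frac1{2d}\sin^{d-1}\theta\le\sigma(B)\le\frac12\sin^{d-1}\theta$;*
2. *$|x-c\cos\theta|\le\sin\theta$ on $B$;*
3. *$\mathbb E_\sigma[b^2\mid B]\ge\frac{d-1}{d+1}\sin^2\theta$.*

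*Proof.* Let $v_d$ be the volume of the unit ball. The area of $B$ is at least that of its base, $v_{d-1}\sin^{d-1}\theta$. The sphere has area $dv_d\le2dv_{d-1}$. This proves the lower bound in part 1. Part 2 follows by expanding the square.

On the hemisphere around $c$, the density of $b$ is proportional to $b^{d-2}(1-b^2)^{-1/2}$. The second factor is increasing, so

$$\sigma(b\le u\sin\theta\mid B)\le u^{d-1}\qquad(0\le u\le1).$$

Integration gives part 3. Applying the same inequality to the hemisphere gives the upper bound in part 1. □

**Lemma 7.** *Under Assumption 1, let $\mu(A)=\alpha$ and $\Sigma=D\,\mathbb E_\nu[\phi\phi^\top]$. Then $\operatorname{tr}\Sigma\le D$ and*

$$(\det\Sigma)^{1/D}\ge\lambda:=\rho^{2k}\alpha^{2k/d}/C_0 .$$

*Proof.* The trace bound follows from $|\phi|\le1$ on the unit ball. Put $q=d/(2k)$ and $C_1=d^{3(k-1)/2}$. We first prove that every positive definite $M$ with $\det M=1$ satisfies

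$$\mathbb E_\sigma(\phi^\top M\phi)^{-q}\le\mathbb E_\sigma|\phi|^{-2q}\le C_1.\tag{3}$$

*Step 1: the second inequality.* It is trivial for $k=1$, so let $k\ge2$. For a unit vector $x$, the number $|\phi(x)|^2$ is the probability that $k$ independent draws from the distribution $(x_i^2)_i$ are distinct. Hence

$$|\phi|^2\ge\min_{|J|=k-1}S_J^{\,k-1},\qquad S_J=\sum_{i\notin J}x_i^2 .$$

Put $h=(k-1)/2$. Under $\sigma$, the variable $S_J$ has the $\mathrm{Beta}(d/2-h,h)$ law. Therefore

$$\mathbb E S_J^{-(k-1)q}=\frac{\Gamma(q-h)}{\Gamma(q)}\cdot\frac{\Gamma(d/2)}{\Gamma(d/2-h)}\le d^{h}.$$

Here the first ratio is at most one because $q-h\ge2$, and the second is bounded using $(\log\Gamma)'(y)\le\log y$. Summing over at most $d^{k-1}$ sets $J$ gives the claim.

*Step 2: reduction to diagonal $M$.* In polar coordinates, $\int_{\mathbb R^d}e^{-\phi^\top M\phi}dx$ equals $\mathbb E_\sigma(\phi^\top M\phi)^{-q}$ times a constant independent of $M$. It suffices to show that this integral is largest at the identity.

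Order the $k$-subsets by the value of $\sum_{i\in I}2^i$. Completing squares, starting from the largest subset, gives

$$\phi^\top M\phi=\sum_Ia_Ip_I^2,\qquad p_I=\phi_I+\sum_{J<I}t_{IJ}\phi_J,\qquad a_I>0,\quad\prod_Ia_I=1.$$

Let $p_I^{(j)}$ retain the terms of $p_I$ whose index set agrees with $I$ on $\{j+1,\dots,d\}$. Then $p_I^{(d)}=p_I$ and $p_I^{(0)}=\phi_I$. There are two cases.

- If $j\notin I$, no term of $p_I^{(j)}$ contains $x_j$, since its index set would exceed $I$. Thus $p_I^{(j)}=p_I^{(j-1)}$, and this polynomial is free of $x_j$.
- If $j\in I$, then $p_I^{(j)}=x_ju_I+w_I$ and $p_I^{(j-1)}=x_ju_I$, where $u_I$ and $w_I$ are free of $x_j$.

For any vectors $u$ and $w$, completing the square gives

$$\int_{\mathbb R}e^{-|tu+w|^2}dt\le\int_{\mathbb R}e^{-t^2|u|^2}dt,$$

where the right side may be infinite. Apply this in the variable $x_j$. By Tonelli's theorem, replacing every $p_I^{(j)}$ by $p_I^{(j-1)}$ cannot decrease the integral over $\mathbb R^d$. Consequently,

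$$\int e^{-\phi^\top M\phi}dx\le F(\log a),\qquad F(y)=\int\exp\Big(-\sum_Ie^{y_I}\phi_I^2\Big)dx .$$

*Step 3: reduction to equal weights.* The function $F$ is finite by Step 1 and scaling. Substituting $|x_i|=e^{z_i}$ gives

$$F(y)=2^d\int\exp\Big(\sum_iz_i-k!\sum_Ie^{\,y_I+2\sum_{i\in I}z_i}\Big)dz .$$

The integrand is log-concave in $(y,z)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F$ is log-concave.

Also, $F$ is invariant under permutations of the $d$ features, and these act transitively on $k$-subsets. The average of the permuted copies of $\log a$ is zero. Hence $F(\log a)\le F(0)$, which proves (3).

*Step 4: conditioning on $A$.* We claim that

$$\mu(\phi^\top M\phi\le t)\le C_1\rho^{-d}t^q.$$

For $\mu=\sigma$, this is Markov's inequality and (3). In the other case, it follows because the sublevel set has volume $v_dt^q\,\mathbb E_\sigma(\phi^\top M\phi)^{-q}$. Dividing by $\alpha$ and applying (2), we obtain

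$$\frac1D\operatorname{tr}(M\Sigma)=\mathbb E_\nu[\phi^\top M\phi]\ge\frac q{q+1}\Big(\frac{\alpha\rho^d}{C_1}\Big)^{1/q}=\lambda .$$

A nonzero homogeneous polynomial vanishes only on a $\mu$-null set, so $\Sigma$ is positive definite. Taking $M=(\det\Sigma)^{1/D}\Sigma^{-1}$ finishes the proof. □

From now on, $s_1\ge\dots\ge s_D$ are the eigenvalues of $\Sigma$.

### 7.2 Proof of Theorem 1

We use three standard facts about spherical harmonics (Atkinson and Han, 2012, Chapter 2). Let $P_\ell$ be the Legendre polynomial of degree $\ell$ in dimension $d$, normalized by $P_\ell(1)=1$.

- **Addition formula.** There is a finite expansion $P_\ell(\langle x,y\rangle)=\sum_aw_a(x)w_a(y)$ with $\sum_aw_a^2=1$.
- **Recurrence.** $(2j+d-2)\,tP_j=(j+d-2)P_{j+1}+jP_{j-1}$.
- **Laplace's formula.** $P_\ell(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,W\big)^\ell$, where $W$ is one coordinate of a uniform point on $S^{d-2}$.

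We identify a polynomial $K(t)$ with the kernel $K(\langle x,y\rangle)$. For a positive semidefinite kernel $K$, let $T_K$ be its integral operator on $L^2(\nu)$. Let $\Lambda(K)$ be the sum of the $m$ largest eigenvalues of $T_K$. Ky Fan's principle states that

$$\Lambda(K)=\max\{\operatorname{tr}(T_KS):\ 0\preceq S\preceq \mathrm{Id},\ \operatorname{tr}S\le m\}.\tag{4}$$

The kernels $P_\ell$ and $t^k$ have finite rank and trace one.

*Step 1: reduction to kernels.* Expand $g(x)=\mathbb E[Y\mid X=x]=\sum_\ell g_\ell(x)$ in spherical harmonics. Schur orthogonality and the addition formula give

$$\mathbb E_U\,g_\ell(U^\top x)\,g_{\ell'}(U^\top y)=\mathbf 1_{\ell=\ell'}\,\|g_\ell\|^2_{L^2(\sigma)}P_\ell(\langle x,y\rangle).$$

Let $(f_i)$ be an orthonormal basis of $\mathcal F$ in $L^2(\nu)$. Then

$$\mathcal L(A,\mathcal F,Z^U)=\mathbb E[Y^2\mid UX\in A]-\sum_i\langle g\circ U^\top,f_i\rangle_\nu^2 .$$

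Since $\nu\le\sigma/\alpha$, the harmonic expansion converges in $L^2(\nu)$ uniformly in $U$. Averaging over $U$ and using (4) gives

$$\mathbb E_U\mathcal L\ge\mathbb EY^2-\sum_\ell\|g_\ell\|^2\Lambda(P_\ell).$$

The global loss equals $\mathbb EY^2-\sum_{\ell<k}\|g_\ell\|^2$, which is at least $\sum_{\ell\ge k}\|g_\ell\|^2$. Also $\Lambda(P_\ell)\le1$ for all $\ell$. It therefore suffices to prove

$$1-\Lambda(P_\ell)\ge\alpha^{2k/d}-\eta\qquad\text{for all }\ell\ge k.\tag{5}$$

We may assume $\tau:=\alpha^{2/d}\ge d^{-1/2}$, since otherwise $\alpha^{2k/d}\le\eta$.

*Step 2: the kernel $t^k$.* By the multinomial expansion, $\langle x,y\rangle^k-\langle\phi(x),\phi(y)\rangle$ is a positive semidefinite kernel. The nonzero eigenvalues of the subtracted kernel are $s_j/D$. Monotonicity of eigenvalues gives

$$1-\Lambda(t^k)\ge\frac1D\sum_{j>m}s_j .$$

Apply the AM–GM inequality to $\delta s_1,\dots,\delta s_m,s_{m+1},\dots,s_D$. Both bounds of Lemma 7 then yield

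$$1-\Lambda(t^k)\ge\delta^\delta\lambda-\delta\ge\alpha^{2k/d}-\delta\log(e/\delta)-\log C_0.\tag{6}$$

*Step 3: moderate degrees.* Apply the addition formula to $P_{\ell-k}$, and let $W_a$ denote multiplication by $w_a$. Then

$$T_{t^kP_{\ell-k}}=\sum_aW_aT_{t^k}W_a .$$

The map $S\mapsto\sum_aW_aSW_a$ preserves the constraints in (4). Hence $\Lambda(t^kP_{\ell-k})\le\Lambda(t^k)$.

Applying the recurrence $k$ times writes $t^kP_{\ell-k}$ as a nonnegative combination of the $P_j$. The coefficient of $P_\ell$ is

$$a_\ell=\prod_{j=\ell-k}^{\ell-1}\Big(1-\frac j{2j+d-2}\Big)\ge1-\frac{k\ell}d .$$

Thus $a_\ell\Lambda(P_\ell)\le\Lambda(t^k)$, and so $\Lambda(P_\ell)\le\Lambda(t^k)+k\ell/d$. Together with (6), this proves (5) for

$$k\le\ell\le\ell_0:=16(k+1)\sqrt d\,\log d .$$

*Step 4: large degrees.* Let $\ell>\ell_0$ and fix $x$. By Lemma 6,

$$\nu\{y:\ 1-\langle x,y\rangle^2\le\tau/4\}\le\alpha^{-1}(\sqrt\tau/2)^{d-1}\le2^{1-d}d^{1/4}.$$

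On this set we use $|P_\ell|\le1$.

Lemma 6 in dimension $d-1$ gives $\mathbb P(1-W^2\le1/2)\le2^{1-d/2}$. For $1-t^2>\tau/4$, Laplace's formula therefore gives

$$|P_\ell(t)|\le(1-\tau/8)^{\ell/2}+2^{1-d/2}\le d^{-k-1}+2^{1-d/2}.$$

By the Cauchy–Schwarz inequality and $m\le d^k$,

$$\Lambda(P_\ell)\le\sqrt m\,\|P_\ell\|_{L^2(\nu\otimes\nu)}=O_k(1/d).$$

This proves (5) for the remaining degrees. □

### 7.3 Proof of Theorem 2

Let $(f_i)$ be an orthonormal basis of $\mathcal F$ in $L^2(\nu)$, and put $u_i=\sqrt D\,\mathbb E_\nu[f_i\phi]$. Then

$$\mathcal L(A,\mathcal F,Z_\xi)=\xi^\top R\,\xi,\qquad R=\Sigma-\sum_iu_iu_i^\top\succeq0 .$$

The subtracted matrix has rank at most $m$. By interlacing, the $j$th largest eigenvalue of $R$ is at least $s_{j+m}$ for $j\le D-m$.

The trace bound and the AM–GM inequality give $\prod_{j\le m}s_j\le\delta^{-m}$. Lemma 7 then gives $\prod_{j>m}s_j\ge\lambda^D\delta^m$. Hence the matrix $S=R+\delta\varepsilon\,\mathrm{Id}$ satisfies

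$$\det S\ge\lambda^D(\delta^2\varepsilon)^m .$$

The polar formula for the volume of an ellipsoid states that $\mathbb E_\xi(\xi^\top S\xi)^{-D/2}=(\det S)^{-1/2}$. By Markov's inequality,

$$\mathbb P(\mathcal L\le\varepsilon)=\mathbb P\big(\xi^\top S\xi\le(1+\delta)\varepsilon\big)\le\left(\frac{(1+\delta)\,\varepsilon^{1-\delta}}{\delta^{2\delta}\lambda}\right)^{D/2}.$$

Substituting the value of $\lambda$ gives the theorem. □

### 7.4 Proof of Theorem 3

*Part (a).* There is a point $z$ such that $|x-z|\le(2d\alpha)^{1/d}$ on $B\cap S^{d-1}$. For $\alpha\le1/2$ this follows from Lemma 6, and otherwise we take $z=0$.

For every $e\in\mathbb R^D$, the polynomial $g_e(x)-g_e(x-z)$ has degree less than $k$. Therefore

$$\mathcal L(B,\mathcal P_{<k},Z_e)\le\mathbb E\big[g_e(X-z)^2\mid X\in B\big].\tag{7}$$

If $e$ is random with a rotation-invariant law, then $\mathbb E_e\,g_e(v)^2=|\phi(v)|^2\,\mathbb E|e|^2$. It follows that

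$$\mathbb E_e\,\mathcal L(B,\mathcal P_{<k},Z_e)\le(2d\alpha)^{2k/d}\,\mathbb E|e|^2.\tag{8}$$

Taking $e=\xi$ proves (a).

*Upper bound in (b).* Draw independent uniform unit vectors $\zeta_1,\dots,\zeta_N\in\mathbb R^D$. Use the candidates

$$A_j=B,\qquad\mathcal F_j=\mathcal P_{<k}+\operatorname{span}(g_{\zeta_j}).$$

Let $\vartheta$ be the smallest angle between $\xi$ and a line $\mathbb R\zeta_j$. Let $e$ be the component of $\xi$ orthogonal to that line. The smallest loss on the list is at most $\mathcal L(B,\mathcal P_{<k},Z_e)$. The law of $e$ is rotation invariant, and $|e|=\sin\vartheta$.

Twice the mass of a cap of angle $\vartheta$ in $S^{D-1}$ is distributed as the minimum of $N$ independent uniform variables on $[0,1]$. Lemma 6 therefore gives $\mathbb E\sin^D\vartheta\le D/(N+1)$. By Jensen's inequality, $\mathbb E|e|^2\le(D/N)^{2/D}$.

Thus (8) gives the required bound on average over the lists. Some fixed list also satisfies it.

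*Lower bound in (b).* For any admissible list, put $W=\min_j\mathcal L(A_j,\mathcal F_j,Z_\xi)^{1-\delta}$. Theorem 2 and a union bound give

$$\mathbb P(W\le t)\le(t/t_0)^{D/2},\qquad t_0=\alpha^{2k/d}N^{-2/D}/C .$$

Now apply (2), followed by $\mathbb EW^{1/(1-\delta)}\ge(\mathbb EW)^{1/(1-\delta)}$. □

### 7.5 Proof of Corollary 4

Define

$$h(x)=\mathbb E[(Y-f^*(X))^2\mid X=x],\qquad H(c)=\mathbb E[h(X)\mid X\in B(c)].$$

By symmetry, $\mathbb E_cH=L$. The orthogonality of least squares residuals gives

$$\Delta(c):=\mathbb E\big[(f_c(X)-f^*(X))^2\mid X\in B(c)\big]=H(c)-\mathcal L(B(c),\mathcal G,Z).$$

Theorem 1 with $k=2$ and $m=d+1$ yields

$$\mathbb E_c\Delta\le(1-\alpha^{4/d}+\eta)L=O(\omega L).$$

This proves (a).

For (b), note that $\mathbb Eh^2\le\beta L^2$. Apply Theorem 1 with $k=m=1$ to the outcome $h(X)$ and the constant models. We obtain

$$\operatorname{Var}_cH=\operatorname{Var}h-\mathbb E_c\operatorname{Var}(h\mid B(c))\le(1-\alpha^{2/d}+\eta)\operatorname{Var}h=O(\omega\beta L^2).$$

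If $\sigma(B_{r_c^*}(c))>\alpha$, then the radius of $B(c)$ is less than $r_c^*$. Hence $H-\Delta\le(1-\gamma)L$. This requires $\Delta\ge\gamma L/2$ or $H\le L-\gamma L/2$.

By the Markov and Chebyshev inequalities, these events have probabilities $O(\omega/\gamma)$ and $O(\beta\omega/\gamma^2)$. Since $\beta\ge1$, part (b) follows. □

### 7.6 Proof of Corollary 5

*Part (a).* By Theorem 2, a candidate of mass at least $\alpha_+$ has a nonempty Rashomon set with probability at most

$$\big(C\varepsilon^{-\delta}e^{-4\gamma}\big)^{D/2}=e^{-(\gamma-o(1))d^2}.$$

Under the stated bound on $n$, a candidate of smaller mass contains at least $d$ observations with probability at most $(n\alpha_+)^d\le e^{-\gamma d^2}$. A union bound over the list proves (a).

*Part (b).* The upper bound on the mass is trivial if $\alpha_+\ge1$. Otherwise, apply (a) to the single ball of mass $\alpha_+$ around $c$.

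For the lower bound, we must control all smaller balls at once. Write $g_\xi(x)=x^\top Qx$, where $Q$ is symmetric with zero diagonal and $\|Q\|_F^2=D$. We have

$$\mathbb E_\xi(c^\top Qc)^2\le1,\qquad\mathbb E_\xi|Qc|^2=\frac{d-1}2 .$$

Thus $T=|c^\top Qc|+2|Qc|/\sqrt{d-1}$ satisfies $\mathbb ET\le3$.

Fix $\xi$, and let $B$ be a cap of angle $\theta\le\pi/2$ around $c$. For $X$ uniform on $B$, write

$$X-c\cos\theta=ac+bu .$$

Here $u$ is uniform on the unit sphere of $c^\perp$ and independent of $(a,b)$. By Lemma 6, $a^2+b^2\le\sin^2\theta$ and $\mathbb Ea^2\le2\sin^2\theta/(d+1)$. Therefore

$$\|a^2\|_2,\ \|ab\|_2\le\sqrt{\tfrac2{d+1}}\,\sin^2\theta,\qquad\|b^2\|_2\le\sin^2\theta .$$

Let $Q'$ be the compression of $Q$ to $c^\perp$, so that $\operatorname{tr}Q'=-c^\top Qc$. The second and fourth moments of the sphere give

$$\mathbb E(c^\top Qu)^2\le\frac{|Qc|^2}{d-1},\qquad\mathbb E(u^\top Qu)^2=\frac{2\|Q'\|_F^2+(\operatorname{tr}Q')^2}{d^2-1}\le1+\frac{T^2}{d^2-1}.$$

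Expand $g_\xi(ac+bu)$ into its three terms. Inequality (7) and the triangle inequality then give

$$\mathcal L(B,\mathcal G,Z_\xi)\le\Big(1+\frac{2T}{\sqrt d}\Big)^2\sin^4\theta\le\Big(1+\frac{2T}{\sqrt d}\Big)^2\big(2d\,\sigma(B)\big)^{4/d}.$$

The variable $T$ does not depend on $\theta$, and $T\le d^{1/4}$ with probability tending to one. On this event, for large $d$, every ball around $c$ of mass at most $\alpha_-$ has loss at most $(1+o(1))\,\varepsilon e^{-4\gamma}<\varepsilon$.

Hence $B_{r_c^*}(c)$ contains the ball of mass $\alpha_-$. Under the stated bound on $n$, the number of observations in that ball is binomial with mean at least $e^{\gamma d}$. Chebyshev's inequality completes the proof. □
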